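# Linear Coding Gives Order-Optimal Robust Consensus on Bounded-Degree Circulant Networks at Minimum Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy linear consensus among $n$ nodes with $k$-dimensional states, when each edge carries a vector of limited dimension. A finite steady state variance requires a total capacity of $k(n-1)$. At this capacity, every assignment of edges to coordinates on a circulant graph of degree $2d$ has variance $\Omega(n^{1/d})$ per coordinate. We show that this loss is avoidable. If the edges carry fixed linear combinations of the coordinates, the same capacity gives the variance of the network with *unlimited* capacity, up to a factor independent of $n$ and of the generators. The result holds for fixed $d\ge2$, for $k$ divisible by $2^{d-1}n$, and for class capacities that are feasible with a fixed margin, such as equal capacities. Under similar assumptions, we obtain bounded variance on Cayley graphs of diameter at most $n^{1/5}$. On Cayley expanders with total capacity $kn$, we obtain a constant convergence rate, whereas assignments achieve only $O(1/n)$.

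## 1 Introduction

The steady state variance of a noisy consensus network is a standard measure of its robustness [2, 3]. Yazıcıoğlu and Speranzon [1] asked how small a time-invariant design can make it when the states lie in $\mathbb R^k$ and each edge $e$ carries only $c_e$ numbers. They showed that a total capacity of $k(n-1)$ is necessary, and they studied complete and circulant graphs with exactly this capacity. Their designs assign edges to coordinates, so each coordinate runs on a spanning tree. The variance then grows with the average distance, even on graphs whose variance is bounded without capacity limits.

An edge can also carry $c_e$ linear combinations of the coordinates. This gives matrix-weighted consensus [4, 6], and Hansen and Ghrist [5] proposed it as a way to save communication. General spectral guarantees, however, rely on spare capacity. For example, the sparsifiers of [7] use about $Dn$ edges and lose a factor $(\sqrt D+1)^2/(\sqrt D-1)^2$, which diverges as $D\to1$. The closest results without spare capacity that we know of come from mechanics. Certain periodic planar frameworks have as many constraints as degrees of freedom and yet have an ordinary vibration spectrum [8]. Kane and Lubensky [9] related such frameworks to Dirac's square root of the Laplacian.

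In this paper, we determine the optimal variance at minimum capacity, up to a constant factor, on two large families of networks. We consider Cayley graphs of fixed degree $2d\ge4$ with $k=\alpha n$ and with class capacities that are feasible with a fixed margin (Definition 2.1). Our results are the following.

- On every circulant graph, and more generally every Abelian Cayley graph, total capacity $k(n-1)$ gives the variance of unlimited capacity up to a constant, provided that $2^{d-1}$ divides $\alpha$. Total capacity $kn$ does the same for the convergence rate (Theorem 4.7).
- On every Cayley expander, total capacity $kn$ reproduces the whole Laplacian up to a constant (Theorem 4.9).
- On every Cayley graph of diameter at most $n^{1/5}$, total capacity $k(n-1)$ gives bounded variance per coordinate, for a suitable $\alpha<4n$ (Theorem 4.10).

The main tool is a simulation theorem. It converts a sparse square system of equations into edge messages without using extra capacity, by storing the partial sums of one coordinate in the leaves of another. For circulant graphs we apply it to Wilson's lattice Dirac operator [10]. We balance the edge loads by rotation, as in [1].

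## 2 Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$. The pseudoinverse of $A$ is $A^+$, its Frobenius norm is $\|A\|_F$, and $\preceq$ is the semidefinite order. For a vector-valued function $x$ on the nodes of a graph, $\|\nabla x\|^2=\sum_{\{u,v\}\in E}|x_u-x_v|^2$.

The letter $C$ denotes constants that may change from line to line. They depend only on $d$, $\eta$ and any further parameters that we name. The word *bounded* has the same meaning.

### 2.2 Graph Theory Basics

We use three known results.

- **Rado [11].** Let the ground set of a matroid be partitioned into $E_1,\dots,E_d$, and let $h\in\mathbb Z_+^d$. An independent set with exactly $h_\ell$ elements in each $E_\ell$ exists if and only if $\sum_{\ell\in I}h_\ell\le\operatorname{rank}\bigcup_{\ell\in I}E_\ell$ for all $I\subseteq[d]$.
- **Kleitman and West [12].** A connected simple graph with $n$ nodes and minimum degree at least three has a spanning tree with at least $n/4$ leaves.
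- **Batson, Spielman and Srivastava [7].** A weighted graph with $m$ nodes and Laplacian $L_0$ has a reweighted subgraph with at most $4m$ edges whose Laplacian $M$ satisfies $L_0\preceq M\preceq9L_0$.

### 2.3 Circulant and Cayley Graphs

Let $\Gamma$ be a group of order $n$ generated by $s_1,\dots,s_d$. We assume throughout that $d\ge2$ and that the $2d$ elements $s_\ell^{\pm1}$ are distinct. The Cayley graph $\mathcal G=(V,E)$ has $V=\Gamma$, and its edges of *class* $\ell$ are the $n$ pairs $\{v,vs_\ell\}$. Left multiplication by $\Gamma$ acts simply transitively on the nodes and on each class. Circulant graphs are the case $\Gamma=\mathbb Z_n$.

For $I\subseteq[d]$, let $\Gamma_I$ be the subgroup generated by $\{s_\ell:\ell\in I\}$. A maximal forest in these classes has $\operatorname{rk}(I)=n-n/|\Gamma_I|$ edges.

**Definition 2.1.** Let $\eta>0$. A vector $h\in\mathbb Z_+^d$ with $\sum_\ell h_\ell=n-1$ has *margin* $\eta$ if
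$$\sum_{\ell\in I}h_\ell\le\operatorname{rk}(I)-\eta n\qquad\text{for all }\emptyset\ne I\subsetneq[d].\tag{1}$$

Taking $I=[d]\setminus\{\ell\}$ shows that $h_\ell\ge\eta n$.

If $n\ge12d^2$ and every $h_\ell$ is within one of $(n-1)/d$, then $h$ has margin $1/(4d)$. Indeed, for $j=|I|$ we have $|\Gamma_I|\ge2j+1$ and $\frac{2j}{2j+1}-\frac jd\ge\frac1{3d}$.

### 2.4 Consensus Networks

Let $L$ be the Laplacian of $\mathcal G$. Under unit white noise, scalar consensus has steady state variance
$$\mathcal H^*(\mathcal G)=\frac{\operatorname{tr}L^+}{2n}=\frac1{4n^2}\sum_{u,v\in V}R_{\rm eff}(u,v),\tag{2}$$
where $R_{\rm eff}$ is the effective resistance.

## 3 Problem Formulation

A *design* $P$ gives each edge an orthogonal projection $P_e$ on $\mathbb R^k$ of rank at most $c_e$. The endpoints exchange the components of their states in the range of $P_e$ and follow
$$\dot x_v=-\sum_{u\sim v}P_{uv}(x_v-x_u)+\xi_v,$$
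or $\dot x=-L_Px+\xi$, where $\xi$ is unit white noise. These dynamics are linear, time-invariant and symmetric, with gains at most one. The designs of [1] are those in which every $P_e$ is diagonal. We call them *assignments*.

If $\ker L_P$ consists only of the consensus states, the steady state variance is $\mathcal H(P)=\operatorname{tr}L_P^+/(2n)$. Otherwise it is infinite. The convergence rate is $\lambda(P)=\lambda_{k+1}(L_P)$. Since $L_P\preceq L\otimes I_k$, every design satisfies
$$\mathcal H(P)\ge k\mathcal H^*(\mathcal G),\qquad\lambda(P)\le\lambda_2(L).\tag{3}$$
Unlimited capacity attains both bounds. Our goal is to attain them up to a constant with as little capacity as possible.

Following [1], let $k=\alpha n$ and $\sum_\ell h_\ell=n-1$. The *minimal capacities* give $\alpha h_\ell$ to each edge of class $\ell$, for a total of $k(n-1)$. The *augmented capacities* replace $h_1$ by $h_1+1$, for a total of $kn$.

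We specify designs by *measurements*, which are functionals $a^\top(x_v-x_u)$ placed on edges $\{u,v\}$. Let $R$ be the matrix whose rows are the measurements. Let $A_e$ be the matrix whose rows are the vectors $a^\top$ on the edge $e$, and let $P_e$ project onto its row space. If the absolute row and column sums of every $A_e$ are bounded, then $A_e^\top A_e\preceq CP_e$. Hence
$$R^\top R\preceq CL_P,\qquad\mathcal H(P)\le C\|R^+\|_F^2/n,\tag{4}$$
where the second bound requires $\ker R$ to consist only of the consensus states.

## 4 Main Results

### 4.1 Feasibility and the Limits of Assignments

A finite variance requires $\operatorname{rank}L_P=k(n-1)$. Thus coding cannot reduce the total capacity below $k(n-1)$.

At the minimal capacities, all measurements must then be independent. Counting those in the classes of $I$ gives (1) with $\eta=0$. Conversely, if (1) holds with $\eta=0$, Rado's theorem gives a spanning tree with $h_\ell$ edges of each class $\ell$. Taking $\alpha$ copies of each of its $n$ translates, as in [1], gives a feasible assignment. So a positive margin is a strict form of feasibility.

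Our first result shows what assignments lose.

**Proposition 4.1.** *Let $\bar D=n^{-2}\sum_{u,v}\operatorname{dist}_{\mathcal G}(u,v)$. If the total capacity is at most $kn$, every assignment satisfies*
$$\mathcal H(P)\ge k\bar D/16,\qquad\lambda(P)\le8d/(n-1).$$
*Moreover, $\bar D\ge(\log n)/C$, and $\bar D\ge n^{1/d}/C$ if $\Gamma$ is Abelian.*

*Proof.* We may assume that the subgraphs of all $k$ coordinates are connected. At least half of them then have at most $n$ edges, and hence at most one cycle. In such a subgraph, the effective resistance is at least half the distance. The first bound follows from (2).

A spanning tree of such a subgraph has an edge that cuts off between $(n-1)/(2d)$ and $n/2$ nodes. At most two edges of the subgraph cross this cut, which gives the second bound.

Finally, a ball of radius $t$ in $\mathcal G$ has at most $(2d+1)^t$ nodes, and at most $(2t+1)^d$ nodes if $\Gamma$ is Abelian. ∎

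Coding can avoid this loss even when $k=2$.

**Example 4.2.** Let $\Gamma$ be Abelian with $d=2$. Suppose that a homomorphism $\chi:\Gamma\to\mathbb Z_3$ has $\chi(s_1)=1$ and $\chi(s_2)=-1$. Take $k=2$ and $c_e=1$, so that the total capacity is $kn$. Let $\phi_v\in\mathbb R^2$ be the unit vector at angle $2\pi\chi(v)/3$, and measure
$$y_\ell(v)=\phi_{v+s_\ell}^\top(x_{v+s_\ell}-x_v).$$

Put $z(v)=\phi_v^\top x_v$, let $S_\ell$ be the shift by $s_\ell$, and let $D=I+S_1+S_2$. The three unit vectors sum to zero, so $y_1+y_2=Dz$. A second component of the difference along a class 1 edge is
$$\phi_{v+s_2}^\top(x_{v+s_1}-x_v)=\big((S_1^2-S_2)z-S_1y_1+y_2\big)(v).$$
Since $S_1^2-S_2=S_1D-S_1S_2D^\top$ and $D$ is normal, this function has norm at most $3\sqrt2\|y\|$. Class 2 is symmetric.

The squared length of a plane vector is at most twice the sum of its squared components along two directions at $120^\circ$. Hence $\|\nabla x\|^2\le74\|y\|^2$, that is, $L_P\succeq(L\otimes I_2)/74$.

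On the torus $\mathbb Z_q^2$ with $3\mid q$, we have $\mathcal H^*=O(\log n)$ [3]. This design therefore has variance $O(\log n)$, while every assignment has variance $\Omega(\sqrt n)$.

### 4.2 Simulation of Square Systems

The example works because the square operator $D$ controls the whole gradient. We now show how to implement any such operator, provided that its equations can be laid out sparsely on the graph. In this subsection, constants may also depend on $r$ and $K$.

**Definition 4.3.** An *$(r,\varepsilon,K)$-system* is a set $N\subseteq V$ together with a linear map $M:(\mathbb R^r)^N\to(\mathbb R^r)^N$ satisfying the following conditions.

- **(S1)** Every node is within distance $K$ of $N$.
- **(S2)** For each $(p,j)\in N\times[r]$, there is a walk $v_0,\dots,v_T$ with $1\le T\le K$, with $v_1=p$, and with first edge of class 1. There are vectors $\beta_t\in\mathbb R^r$ of norm at most $K$ such that
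$$(Mx|_N)_p^j=\sum_{t=1}^T\beta_t^\top(x_{v_t}-x_{v_{t-1}})\quad\text{for all }x\in(\mathbb R^r)^V.$$
These walks have total length at most $\varepsilon n$.
- **(S3)** $\sum_{p\in N}(MX)_p=0$ for all $X$.

The system is *elliptic* if every $X\in(\mathbb R^r)^N$ has an extension $\tilde x$ to $V$ with $\|\nabla\tilde x\|\le K\|MX\|$.

Note that $|N|\le\varepsilon n$, and that the walks visit each node a bounded number of times. The next lemma joins most nodes to $N$ and sets the others aside for storage.

**Lemma 4.4.** *There are $\varepsilon\in(0,1)$ and $n_0$, depending only on $d$ and $\eta$, with the following property. Let $n\ge n_0$, let $h$ have margin $\eta$, and let an $(r,\varepsilon,K)$-system be given. Then there are $Z\subset V$ and a spanning forest $F$ of $\mathcal G-Z$ such that:*

*(a) $|Z|\ge4\varepsilon n$, the nodes of $Z$ are at mutual distance at least five, and no walk meets $Z$.*

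*(b) Each component of $F$ has bounded size and contains exactly one node of $N$.*

*(c) The number $f_\ell$ of class $\ell$ edges in $F$ is at most $h_\ell-\varepsilon n$. Also, $\mathcal G-Z$ has a spanning tree with at most $h_\ell$ edges of each class $\ell$.*

*(d) If $\Gamma$ is Abelian, the neighbors of each $v\in Z$ are joined by a subtree of $F$ lying within distance two of $v$.*

*Proof.* Put $z=\lceil10\varepsilon n\rceil$. Choose $\varepsilon$ and $n_0$ so that $6d^3z\le\eta n$ and $4(2d+1)^4dz\le n$ for $n\ge n_0$. From the leaves of a Kleitman–West tree, greedily select a set $Z_0$ of $dz$ nodes at mutual distance at least five in $\mathcal G$. The graph $\mathcal G-Z_0$ is connected.

Suppose that $\Gamma$ is Abelian. Two neighbors $v+s$ and $v+s'$ in different classes are both adjacent to $v+s+s'\ne v$. As $d\ge2$, the at most $4d^2$ nodes at distance one or two from $v$ induce a connected graph. Choose a spanning tree of it for each $v\in Z_0$, and let $\Phi$ be the union of these disjoint trees. If $\Gamma$ is not Abelian, let $\Phi=\emptyset$.

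Let $\Phi_\ell$ be the set of class $\ell$ edges of $\Phi$, and put $h'_\ell=h_\ell-z-|\Phi_\ell|\ge0$. The graphic matroid of $(\mathcal G-Z_0)/\Phi$ has rank $\sum_\ell h'_\ell$. For a nonempty proper $I$, the classes in $I$ have rank at least
$$\operatorname{rk}(I)-2d^2z-4d^3z\ge\operatorname{rk}(I)-\eta n\ge\sum_{\ell\in I}h'_\ell.$$
By Rado's theorem, $\Phi$ extends to a spanning tree of $\mathcal G-Z_0$ with $h_\ell-z$ edges of class $\ell$. Attach the nodes of $Z_0$ as leaves, using $z$ edges of each class. This gives a spanning tree $\mathcal T$ of $\mathcal G$ with class counts $h$.

Root $\mathcal T$ and repeatedly detach a minimal rooted subtree with at least $\lceil1/\varepsilon\rceil$ nodes. This deletes at most $\varepsilon n$ edges and leaves pieces with at most $2d\lceil1/\varepsilon\rceil$ nodes. Delete at most $|N|-1$ further edges so that no piece contains two nodes of $N$. There are now at most $\varepsilon n+|N|$ pieces.

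Contract the pieces in $\mathcal G$ and run a breadth-first search from those that meet $N$. Its depth is at most $K$, by (S1). Adding its at most $\varepsilon n$ edges to the pieces gives a spanning forest $F_0$ of $\mathcal G$ with property (b).

Discard each $v\in Z_0$ that is within distance two of a walk or of an endpoint of an edge in $\mathcal T\triangle F_0$. The balls of radius two around $Z_0$ are disjoint, so at most $2\varepsilon n+6\varepsilon n$ nodes are discarded. Let $Z$ be the remaining set. Its nodes are leaves of $F_0$ and lie outside $N$.

The forest $F=F_0-Z$ satisfies (a), (b) and (d). It also has $f_\ell\le h_\ell+\varepsilon n-(z-8\varepsilon n)\le h_\ell-\varepsilon n$. The tree $\mathcal T-Z$ completes (c). ∎

From now on, $\varepsilon$ and $n_0$ are those of Lemma 4.4.

**Theorem 4.5.** *Let $n\ge n_0$, let $h$ have margin $\eta$, and suppose that $\mathcal G$ has an elliptic $(r,\varepsilon,K)$-system. Let $r$ divide $\alpha$. Then the augmented capacities admit a design with $L_P\succeq(L\otimes I_k)/C$. If $\Gamma$ is Abelian, the minimal capacities admit a design with $\mathcal H(P)\le Ck\mathcal H^*(\mathcal G)$.*

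*Proof.* By taking direct sums, we may assume that $\alpha=r$.

**Step 1: the measurements.** Index the coordinates by $(g,j)\in\Gamma\times[r]$. Let $x^g$ be the block of $r$ coordinates with first index $g$. This block uses the translates by $g$ of $F$, $Z$, $N$ and the walks. Call the coordinate $(g,j)$ *spare* at the nodes of $gZ$ and *active* elsewhere. A coordinate that is spare at a node is active at all its neighbors.

Let $t_\ell$ be the number of class $\ell$ steps in the original $r|N|$ walks, and put
$$w_\ell=r\big(h_\ell+\mathbf 1_{\ell=1}-f_\ell\big)-t_\ell.$$
Lemma 4.4(c) gives $w_\ell\ge0$. Since $F$ has $n-|Z|-|N|$ edges,
$$\sum_\ell w_\ell=r|Z|-\sum_{\rm walks}(T-1).\tag{5}$$

Each node has $r|Z|$ spare coordinates. It occurs exactly $\sum(T-1)$ times as an interior position of a translated walk. By (5), we can give each occurrence its own spare coordinate at that node, which we call its *register*. Exactly $\sum_\ell w_\ell$ spare coordinates at each node remain *idle*.

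Let $\delta\in(0,1]$ be a constant to be fixed below. We use three kinds of measurements.

1. *Forest rows.* Each coordinate of block $g$ is measured across every edge of $gF$.
2. *Walk rows.* Let $v_0,\dots,v_T$ be a walk of block $g$, with register $i_t$ at $v_t$ for $0<t<T$. For $t\in[T]$, measure
$$y_t=\big(\beta_t+\delta e_{i_{t-1}}+\delta e_{i_t}\big)^\top(x_{v_t}-x_{v_{t-1}}).\tag{6}$$
Here $\beta_t$ is placed in block $g$, the $e_i$ are the standard basis vectors, and $e_{i_0}=e_{i_T}=0$.
3. *Idle rows.* Each idle coordinate at $v$ is measured across one edge, with $w_\ell$ of them using $\{v,vs_\ell\}$.

An edge of class $\ell$ carries $rf_\ell+t_\ell+w_\ell$ rows, which is exactly its augmented capacity. Each row has a bounded number of bounded coefficients. On a given edge, each coordinate occurs a bounded number of times in the rows of its own block, and at most twice as a register. Thus (4) applies.

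**Step 2: the spectral bound.** Summing (6) gives
$$\sum_{t\le\tau}y_t=\sum_{t\le\tau}\beta_t^\top(x^g_{v_t}-x^g_{v_{t-1}})+\delta\sum_{t<\tau}\big(x^{i_t}_{v_{t+1}}-x^{i_t}_{v_{t-1}}\big)+\delta\big(x^{i_\tau}_{v_\tau}-x^{i_\tau}_{v_{\tau-1}}\big).\tag{7}$$
For $\tau=T$, the last term is absent and the first sum on the right is an entry of the translated system. We call the differences in the second sum *leaks*. Both sums on the right involve only active values.

Fix $x$ and put $y=Rx$. Let $X^g(p)=x^g_{gp}$ for $p\in N$, and define
$$\Psi^2=\sum_g\|MX^g\|^2,\qquad Q^2=\sum_i\ \sum_{\substack{\operatorname{dist}(u,v)\le2\\ i\text{ active at }u,v}}|x^i_u-x^i_v|^2.$$

By ellipticity, there is an $\tilde x$ with $\|\nabla\tilde x\|\le K\Psi$ such that each block $\tilde x^g$ agrees with $x^g$ on $gN$. Every active value of $x^g-\tilde x^g$ is a sum of differences along a bounded path of $gF$ that starts in $gN$. So the active values of $x-\tilde x$ have norm at most $C(\|y\|+\Psi)$. Therefore
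$$Q\le C(\|y\|+\Psi).$$

Each register is used once, so (7) with $\tau=T$ gives
$$\Psi\le C(\|y\|+\delta Q).$$
The constants in these two inequalities do not depend on $\delta$. Fixing $\delta$ small enough, we obtain $Q\le C\|y\|$.

It remains to control the spare values. For $\tau<T$, equation (7) expresses the difference between a register and the value at one neighbor through boundedly many entries of $y$ and terms of $Q$. Each entry and each term is used boundedly often. For an idle coordinate, one such difference is itself an entry of $y$. The differences to the other neighbors differ from these by terms of $Q$. Hence
$$\|\nabla x\|\le C\|Rx\|.\tag{8}$$
Together with (4), this proves the first claim.

**Step 3: removing $k$ rows.** Let $\Gamma$ be Abelian. For $p\in N$, let $D_p$ consist of the first rows of all translates of the $r$ walks of $p$. It contains exactly $r$ rows on each class 1 edge. Thus deleting $D_p$ leaves the minimal capacities.

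The sets $D_p$ are disjoint. For one of them, say $D$, the corresponding columns $R^+_D$ of $R^+$ therefore satisfy
$$\|R_D^+\|_F^2\le\|R^+\|_F^2/|N|.$$
Let $R'$ be $R$ without the rows in $D$.

Fix $(g,j)$, and sum (7) with $\tau=T$ over the $|N|$ walks with these indices. The entries of $MX^g$ cancel, by (S3). By Lemma 4.4(d), each leak is a signed sum of boundedly many forest rows, and distinct registers use disjoint sets of forest rows.

So the deleted row of $(g,j)$ is a combination of at most $C|N|$ retained rows, with coefficients of modulus at most one. Distinct pairs $(g,j)$ use disjoint sets of rows. In matrix form, the deleted rows equal $AR'$, where $\|A\|^2\le C|N|$.

It follows that $(R^+_{D^c}+R_D^+A)R'=R^+R$. Hence $\ker R'=\ker R$, and
$$\|R'^+\|_F\le\|R^+_{D^c}+R^+_DA\|_F\le C\|R^+\|_F.$$
By (8), $\|R^+\|_F^2\le Ck\operatorname{tr}L^+$. Applying (4) to $R'$ completes the proof. ∎

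### 4.3 Special Classes of Graphs

#### 4.3.1 Circulant Graphs

A circulant graph need not have a sparse periodic substructure, for instance when $n$ is prime. We therefore place a grid in an associated continuous torus and round it to the graph.

**Lemma 4.6.** *Let $\Gamma$ be Abelian and $r=2^{d-1}$. There are $C_0$ and $K$, depending only on $d$ and $\varepsilon$, such that either $\lambda_2(L)<C_0/n^2$ or $\mathcal G$ has an elliptic $(r,\varepsilon,K)$-system.*

*Proof.* Write $\Gamma=\mathbb Z^d/\Lambda$, where the standard basis maps to the generators and $\det\Lambda=n$. View $\Gamma$ inside the flat torus $\mathbb R^d/\Lambda$. Adjacent nodes have torus distance at most one, and the graph distance is at most $\sqrt d$ times the torus distance.

Put $\kappa=2^{-d(d-1)/4}$. The lattice $\Lambda$ has a basis with $\prod_i|b_i|\le n/\kappa$ [13]. By Hadamard's inequality, $b_i$ is at distance at least $\kappa|b_i|$ from the span of the other basis vectors. Thus
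$$\Big|\sum_it_ib_i\Big|\ge\kappa\max_i|t_i||b_i|.\tag{9}$$
Let $\rho=13d^2r/(\kappa\varepsilon)$ and $m_i=\max(1,\lfloor|b_i|/\rho\rfloor)$. Then $|b_i|/m_i\le2\rho$ for all $i$, and $|b_i|/m_i\ge\rho$ whenever $m_i\ge2$.

**Case 1: at most one $m_i$ exceeds one.** After relabeling, $|b_1|\ge n/(2\rho)^{d-1}$. The dual basis vector $\theta$ of $b_1$ has $0<|\theta|\le1/(\kappa|b_1|)\le C/n$. For large $n$, the character $v\mapsto e^{2\pi\mathrm i\theta\cdot v}$ is nontrivial, and its eigenvalue is at most $4\pi^2|\theta|^2$. This gives the first alternative. Bounded $n$ is covered by enlarging $C_0$.

**Case 2: at least two $m_i$ exceed one.** The group $\mathcal A=\prod_i\mathbb Z_{m_i}$ has at most $n/(\kappa\rho^2)$ elements. Map $a\in\mathcal A$ to the point $q(a)=\sum_ia_ib_i/m_i$ of the torus. Every point of the torus is within $d\rho$ of some $q(a)$. By (9),
$$\operatorname{dist}\big(q(a),q(a')\big)\ge\kappa\rho\max_i\operatorname{dist}_{\mathbb Z_{m_i}}(a_i,a'_i).\tag{10}$$

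Round each $q(a)$ to a nearest node $p(a)$. These nodes are distinct because $\kappa\rho>\sqrt d$. They form the set $N$, which satisfies (S1). The nodes $p(a)$ and $p(a\pm e_i)$ are at graph distance at most $3d\rho$.

Let $\gamma_1,\dots,\gamma_d$ be real symmetric $r\times r$ matrices that anticommute and square to $I$. In terms of Pauli matrices, one can take $\gamma_i=\sigma_z^{\otimes(i-1)}\otimes\sigma_x\otimes I$ for $i<d$ and $\gamma_d=\sigma_z^{\otimes(d-1)}$. Define the Wilson–Dirac operator
$$(MX)_a=\sum_{i=1}^d\Big[(I-\gamma_i)(X_a-X_{a+e_i})+(I+\gamma_i)(X_a-X_{a-e_i})\Big].$$
It satisfies (S3).

The walk of $(p(a),j)$ enters $p(a)$ along a class 1 edge. It then visits each $p(a\pm e_i)$ by a shortest path and returns. On each outward path, $-\beta_t^\top$ is row $j$ of $I\mp\gamma_i$. On all other steps, $\beta_t=0$. Each walk has length at most $13d^2\rho$, so the total length is at most $13d^2rn/(\kappa\rho)=\varepsilon n$. This proves (S2).

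At a frequency $\theta$ of $\mathcal A$, the symbol of $M$ is
$$\widehat M=\sum_i(2-2\cos\theta_i)I+2\mathrm i\sum_i\gamma_i\sin\theta_i.$$
By anticommutation, $\widehat M^*\widehat M$ is the identity times
$$\Big(\sum_i(2-2\cos\theta_i)\Big)^2+4\sum_i\sin^2\theta_i\ \ge\ 4\sum_i(2-2\cos\theta_i).$$
Hence $\|MX\|^2\ge4\sum_{a,i}|X_{a+e_i}-X_a|^2$.

For each node $v$, choose $a(v)$ with $q(a(v))$ within $d\rho$ of $v$, taking $a(p(a))=a$. Put $\tilde x_v=X_{a(v)}$. By (10), adjacent nodes receive indices at bounded distance in $\mathcal A$, and each index is used boundedly often. So $\|\nabla\tilde x\|\le C\|MX\|$, and the system is elliptic. ∎

We can now prove the main theorem. By (3), its bounds are optimal up to the constant.

**Theorem 4.7.** *Let $\mathcal G$ be a circulant graph, or any Abelian Cayley graph, as in Section 2.3. Let $h$ have margin $\eta$, and let $k=\alpha n$ with $2^{d-1}\mid\alpha$. There is a constant $C=C(d,\eta)$ such that:*

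*(i) The minimal capacities admit a design with $\mathcal H(P)\le Ck\mathcal H^*(\mathcal G)$.*

*(ii) The augmented capacities admit a design with $\lambda(P)\ge\lambda_2(L)/C$. If $\lambda_2(L)\ge C/n^2$, they admit a design with $L_P\succeq(L\otimes I_k)/C$.*

*Proof.* Enlarge $C_0$ so that $\lambda_2(L)\ge C_0/n^2$ implies $n\ge n_0$. If this inequality holds, both claims follow from Lemma 4.6 and Theorem 4.5.

Otherwise, use the translates of any spanning tree with class counts $h$. By (2), the pseudoinverse of a tree Laplacian has trace at most $n^2/2$. So this assignment has variance at most $kn/4$ and rate at least $2/n^2$. Both claims follow, because $\lambda_2(L)<C_0/n^2$ and $\mathcal H^*(\mathcal G)\ge1/(2n\lambda_2(L))>n/(2C_0)$. ∎

#### 4.3.2 Expanders and Graphs of Small Diameter

We now allow an arbitrary group. When balls grow quickly, a sparsified Laplacian can replace the Dirac operator.

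**Lemma 4.8.** *Let $\operatorname{diam}\mathcal G\le n^{1/5}$, with $n$ sufficiently large in terms of $d$ and $\varepsilon$. Then $\mathcal G$ has a $(1,\varepsilon,K)$-system, with $K$ bounded, in which $M$ is a weighted graph Laplacian. Every $X$ has an extension with $\|\nabla\tilde x\|^2\le X^\top MX$. Moreover, $\lambda_2(M)\ge\lambda_2(L)$ and $\|M^+\|_F^2\le Cn$.*

*Proof.* Tessera and Tointon [14, Theorem 1.10] show the following for a vertex-transitive graph with $n\ge(\operatorname{diam}\mathcal G)^5$. Every set $S$ with $|S|\le n/2$ has at least $c|S|^{4/5}$ outside neighbors, where $c>0$ is absolute. Consequently, a ball of radius $\rho$ has at least $\min(n/2,\rho^5/C)$ nodes.

In bounded degree, this isoperimetric inequality also gives the heat kernel bound $n^{-1}\sum_{i\ge2}e^{-t\lambda_i(L)}\le Ct^{-5/2}$ [15, Section 3.3]. The left side is also at most one. Multiplying by $t$ and integrating over $t>0$ gives
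$$\sum_{i\ge2}\lambda_i(L)^{-2}\le Cn.\tag{11}$$

Let $N$ be a maximal set of nodes at mutual distance greater than $2\rho$. Then $|N|\le Cn/\rho^5$ for large $n$. Extend each $X$ by copying to every node the value at a fixed nearest node of $N$. Then $\|\nabla\tilde x\|^2=X^\top L_0X$ for a weighted Laplacian $L_0$ on $N$, whose edges join nodes at distance at most $4\rho+1$. Let $M$ be a sparsifier of $L_0$ as in Section 2.2.

As in Lemma 4.6, implement the row of $p$ by entering $p$ and making a round trip to each of its neighbors in the sparsifier. The total length is at most $C\rho|N|$, which is at most $\varepsilon n$ for a large constant $\rho$. The individual lengths and the weights are then bounded. So (S1)–(S3) hold.

The extension is linear and satisfies $\|\tilde x\|\ge\|X\|$. By the Courant–Fischer theorem, $\lambda_i(M)\ge\lambda_i(L_0)\ge\lambda_i(L)$ for $i\le|N|$. The remaining claims follow from this and (11). ∎

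**Theorem 4.9.** *Let $\mathcal G$ be a Cayley graph as in Section 2.3 with $\lambda_2(L)\ge\mu>0$, and let $h$ have margin $\eta$. For every $\alpha$, the augmented capacities admit a design with $L_P\succeq(L\otimes I_k)/C$, where $C=C(d,\eta,\mu)$.*

*Proof.* For bounded $n$, the translates of a tree suffice. For large $n$, the diameter is at most $C\log n\le n^{1/5}$. The system of Lemma 4.8 is then elliptic, after enlarging $K$, because
$$\|MX\|^2\ge\mu X^\top MX\ge\mu\|\nabla\tilde x\|^2.$$
Now apply Theorem 4.5. ∎

Without a spectral gap, this system need not be elliptic, and the leaks could amplify one another. We prevent this by arranging the coordinates in levels.

**Theorem 4.10.** *Let $\mathcal G$ be a Cayley graph as in Section 2.3 with $\operatorname{diam}\mathcal G\le n^{1/5}$, and let $h$ have margin $\eta$. Put $J=\lceil\log_2n\rceil$, and let $\alpha$ be a multiple of $2^{J+1}-1$. Then the minimal capacities admit a design with $\mathcal H(P)\le Ck$, where $C=C(d,\eta)$.*

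Since $\mathcal H^*(\mathcal G)\ge1/(16d)$, this bound is also optimal up to the constant.

*Proof.* As before, we may assume that $n$ is large and $\alpha=2^{J+1}-1$. Take the system of Lemma 4.8, with $Z$ and $F$ from Lemma 4.4. Let $p_0$ index a column of $M^+$ of least norm, and discard its walk.

**Reconstruction.** Consider a scalar function on $V\setminus Z$ whose restriction $X$ to $N$ has sum zero. It is determined by its differences along $F$ and by the values $b_p=(MX)_p$ for $p\ne p_0$. These data can be prescribed arbitrarily, with
$$X=\sum_{p\ne p_0}b_pM^+(e_p-e_{p_0}).$$
Let $B$ be the linear map from the data to the function. The components of $F$ have bounded size, so $\|B\|_F^2\le C(n+\|M^+\|_F^2)\le Cn$.

Call $v\in Z$ *good* if the rows of $B$ at all its neighbors have norm at most $C$. By Markov's inequality and Lemma 4.4(a), we can choose this constant so that at least $2\varepsilon n$ nodes are good.

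**The measurements.** For $0\le j\le J$, level $j$ has $2^j$ coordinates for each $g\in\Gamma$, and they are spare on $gZ$. At level 0, use forest rows on the translates of the spanning tree of $\mathcal G-Z$ from Lemma 4.4(c). Denote its class counts by $f_\ell^0$. At each level $j\ge1$, use forest rows on the translates of $F$ and walk rows on the translates of the remaining walks.

The walks of level $j$ take their registers from coordinates of level $j-1$, at translates of good nodes. Each node needs at most $2^j\varepsilon n$ such registers, and at least $2^{j-1}\cdot2\varepsilon n$ are available. In (6), multiply the coefficient $\delta$ of each register by an independent uniform sign, using the same sign in both of its rows.

Let $t_\ell$ count the class $\ell$ steps of the remaining walks, and put
$$w_\ell=\alpha h_\ell-f_\ell^0-(\alpha-1)(f_\ell+t_\ell)\ge0.$$
These numbers sum to $\alpha|Z|-(\alpha-1)\sum(T-1)$, which is the number of idle coordinates at each node. Placing idle rows as in Theorem 4.5 therefore gives exactly the minimal capacities, and (4) applies.

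**The variance.** For any $y$, we can solve $Rx=y$ level by level. The tree rows determine the active values of level 0, normalized to vanish at a root. At level $j$, equation (7) with $\tau=T$ prescribes
$$b_p=\sum_ty_t-\delta\sum_{t<T}\pm\big(x^{i_t}_{v_{t+1}}-x^{i_t}_{v_{t-1}}\big),\tag{12}$$
where the leaks belong to level $j-1$. The map $B$ then gives the active values of level $j$. Finally, the partial sums (7) and the idle rows give the spare values. Thus $R$ has full row rank $k(n-1)$, and its kernel consists only of the consensus states.

Let $y$ be a standard Gaussian vector, independent of the signs, and let $x$ be this solution. The leaks in (12) are independent of the signs and of the entries of $y$ in the rows of level $j$. Hence the inputs to $B$ in each coordinate are centered and uncorrelated.

Let $\nu_j$ be their largest variance at level $j\ge1$, and put $\nu_0=n$. A leak in level $j-1$ has variance at most $C\nu_{j-1}$. For $j\ge2$ this holds because its node is good. For $j=1$ it holds because tree paths have length at most $n$. Thus
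$$\nu_j\le K+C\delta^2\nu_{j-1},$$
with $C$ independent of $\delta$. Fixing $\delta$ with $C\delta^2\le1/4$ gives $\nu_j\le2K+4^{-j}n$.

The active values of a level $j$ coordinate have total variance at most $Cn\nu_j$, and so do its idle values. By (7), the registers used by its walks have total variance at most $Cn(\nu_j+\nu_{j-1})$. Level $j$ has $2^jn$ coordinates, so
$$\mathbb E\|R^+\|_F^2=\mathbb E\|R^+y\|^2\le\mathbb E\|x\|^2\le Cn^2\sum_{j=0}^J2^j\nu_j\le Cn^2(2^J+n)\le Cnk.$$
Some choice of signs attains this bound, and (4) completes the proof. ∎

## 5 Comparison with Assignments

Consider the circulant graph with $n=q^d$ and generators $1,q,\dots,q^{d-1}$, for large $q$. Its characters correspond to the vectors $\theta\in(-\frac12,\frac12]^d$ for which every $j_\ell=q\theta_\ell-\theta_{\ell+1}$ is an integer, where $\theta_{d+1}=0$. The eigenvalue at $\theta$ is at least $16|\theta|^2\ge16|j|^2/(q+1)^2$. Therefore
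$$\lambda_2(L)=\Omega(n^{-2/d}),\qquad\mathcal H^*(\mathcal G)\le Cq^{2-d}\sum_{j\in\mathbb Z^d,\ 0<|j|\le Cq}|j|^{-2}.$$

The table compares Proposition 4.1 with Theorems 4.7, 4.9 and 4.10, for fixed $d$ and $\eta$ and for $\alpha$ as in those theorems. Variances are per coordinate at total capacity $k(n-1)$. Rates are at total capacity $kn$.

| Graph | Variance, any assignment | Variance, coded | Rate, any assignment | Rate, coded |
|---|---|---|---|---|
| Circulant above, $d=2$ | $\Omega(n^{1/2})$ | $O(\log n)$ | $O(1/n)$ | $\Omega(1/n)$ |
| Circulant above, $d\ge3$ | $\Omega(n^{1/d})$ | $O(1)$ | $O(1/n)$ | $\Omega(n^{-2/d})$ |
| Cayley expander | $\Omega(\log n)$ | $O(1)$ | $O(1/n)$ | $\Omega(1)$ |

## 6 Conclusion

We considered bounded-degree Cayley graphs that are Abelian or have diameter at most $n^{1/5}$. For suitable state dimensions and class capacities with a fixed margin, the smallest total capacity that permits consensus already gives the variance of unlimited capacity, up to a constant. On these networks, the unbounded loss of spanning tree designs comes from keeping the coordinates separate.

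Apart from Example 4.2, our constants are large and the state dimension is a multiple of $n$. We do not know whether the variance bound extends to non-Abelian Cayley graphs of larger diameter, or which networks without symmetry admit such designs.
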